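# Minimax limits of constraint sampling in multi-stage robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint sampling turns $N$ sample paths into a policy that, outside an event of probability $\epsilon$, costs no more than the robust optimum over a prescribed class of decision rules. We ask how much any other data-driven method can gain when the support is an unknown product of convex bodies and the stages may be dependent. For every basis, we give a convex problem on which the known sample size is optimal up to a constant factor at fixed confidence. For centrally symmetric supports, we then bound the best attainable ratio to the fully adaptive robust optimum. For a linear system with $n$ states, $n$ controls, $T-1$ uncertain transitions and a terminal maximum-norm cost, this ratio is $(n/\ln(\epsilon N))^{(T-1)/2}$ up to a factor $O(\sqrt{\ln n})$ per stage, for sample sizes from polynomial to exponential in $n$. If $T=2$ and the initial state ranges over a cube, constraint sampling with a suitable fixed basis is optimal among all methods up to an absolute constant. For nonnegative homogeneous piecewise linear costs with $T$ stages of right-hand side uncertainty, polynomially many samples give the ratio $T$, while any fixed smaller ratio can require exponentially many.

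**Keywords** multi-stage robust optimization, decision rules, sample complexity, minimax lower bounds.

## 1 Introduction

In many dynamic decision problems, all that is known about the uncertainty is a record of past trajectories. For static convex problems this is no serious handicap. The scenario approach (Calafiore and Campi [2005], Campi and Garatti [2008]) yields a decision that costs no more than the robust optimum and fails with probability at most $\epsilon$, as soon as $\epsilon N$ is of the order of the number of decision variables. The same holds with two stages, since the recourse can be computed after all uncertainty has been revealed (Formentin et al. [2017], Maggioni et al. [2016]).

Vayanos et al. [2012] carry this approach over to multi-stage problems by expanding the adaptive decisions in a prescribed basis. Their sample size is proportional to the number of coefficients. When the support is a product of convex bodies, they show under regularity conditions that the optimum over the basis tends to the fully adaptive optimum as the basis grows. They also observe that the distribution need not be known, in which case a limited record forces the modeler to use a small basis (their Remarks 1 and 4). It is natural to suspect that this loss is an artifact of decision rules. After all, the robust optimum over a product set makes no use of the dependence between stages, so there appears to be no conditional distribution to learn.

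Later work has not settled this point. Maggioni et al. [2016] remove the basis size from the sample bound by attaching separate recourse decisions to the sample paths. Their guarantee concerns the existence of recourse along a new path, and it does not provide a rule that finds this recourse without seeing the future. Maggioni et al. [2025] sample scenario trees, and Bertsimas et al. [2023] obtain asymptotic results for dependent data. One may also learn an uncertainty set and optimize over it (Margellos et al. [2014], Hong et al. [2021]), which controls feasibility but need not preserve the optimal cost. The known negative results mostly concern particular schemes, such as scenario programs (Campi and Garatti [2008], Calafiore [2026]), sample average approximation (Shapiro [2006]) and affine rules (Bertsimas and Goyal [2012]). Tsiamis et al. [2022] prove exponential lower bounds for all learning algorithms, but for a fixed linear system that is observed indirectly. In our setting the uncertain data are observed exactly. We know of no earlier bounds on the minimax ratio to the multi-stage robust optimum in this setting.

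We prove lower bounds for all methods, regardless of their running time and of the form of their policies, together with upper bounds that match or nearly match them. Our results are the following.

1. For every basis there is a convex problem on which the sample size of Vayanos et al. [2012] is necessary, up to a constant factor at fixed confidence, for any method that offers their guarantee (Theorem 1).

2. For $n$-dimensional linear systems with uncertain matrices, symmetric supports and a terminal maximum-norm cost, every method loses a factor of order $\sqrt{n/\ln(\epsilon N)}$ at each transition. From polynomial to exponential sample sizes this is tight up to $O(\sqrt{\ln n})$ per stage (Theorem 2 and Corollary 1). For one transition and a cube of initial states, the scheme of Vayanos et al. [2012] with a suitable basis attains the bound up to a constant (Theorem 3).

3. For nonnegative homogeneous piecewise linear costs with uncertain right-hand sides and symmetric supports, the ratio $T$ is attainable with polynomially many samples. On an explicit production planning problem, any fixed smaller ratio requires exponentially many (Theorems 4 and 5).

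Section 2 defines the model, and Section 3 develops the two tools behind the upper and lower bounds. Sections 4, 5 and 6 establish the three results in turn. Three geometric lemmas are proved in the appendix.

**Notation** We write $|\cdot|$ for the Euclidean norm and $[M]:=\{1,\dots,M\}$. A convex body is a compact convex set with non-empty interior. The $\kappa$-neighborhood of a set is closed and Euclidean. The letters $c$ and $C$ denote positive absolute constants. For a finite set $V$, *barycentric coordinates* are continuous piecewise linear functions $\lambda_v\ge0$ on $\operatorname{conv}V$ with $\sum_v\lambda_v(\xi)=1$ and $\sum_v\lambda_v(\xi)v=\xi$. They can be obtained from a triangulation. Ties between minimizers are broken by least Euclidean norm.

## 2 Problem description

The uncertainty $\xi=(\xi_1,\dots,\xi_T)$ has distribution $\mathbb P$ and support $\Xi$. A *decision rule* is a Borel map $x=(x_0,\dots,x_T)$ in which $x_t$ depends only on $\xi^t:=(\xi_1,\dots,\xi_t)$. Some of the blocks $x_t$ may be absent. Thus $T=1$ is the two-stage case. For a continuous cost $f(x,\xi)$ that is convex in $x$, the robust problem is

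$$\inf_x\ \sup_{\xi\in\Xi}\ f(x(\xi),\xi).\tag{$\mathcal R$}$$

We call $\mathbb P$ *admissible* if $\Xi=\Xi_1\times\dots\times\Xi_T$ for convex bodies $\Xi_t$. This is assumption (A5) of Vayanos et al. [2012]. The support is *symmetric* if $\Xi_t=-\Xi_t$ for all $t$. We fix $\epsilon,\beta\in(0,1/8]$ throughout.

**Definition 1 (Methods and ratios)** *A method measurably maps $N$ independent sample paths from $\mathbb P$, and possibly an independent random seed, to a decision rule $\hat x$. It may depend on $f$ but has no other access to $\mathbb P$ or $\Xi$. It* meets the level $\theta$ *under $\mathbb P$ if, with probability at least $1-\beta$,*

$$\mathbb P\big(f(\hat x(\xi),\xi)>\theta\big)\le\epsilon .$$

*For $f\ge0$, it* attains the ratio $\rho\ge0$ *if it meets the level $\rho\inf\mathcal R$ under every admissible $\mathbb P$ with symmetric support.*

We use the following form of the scenario bound (Campi and Garatti [2008], Calafiore [2009]). Let $h(y,\xi)$ be continuous and convex in $y\in\mathbb R^m$. Suppose that $\min_y\max_{l\in[N]}h(y,\xi^{(l)})$ is solvable for every sample, with solution $y^*$ and value $\theta^*$. If

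$$N\ge\frac2\epsilon\Big(\ln\frac1\beta+m+1\Big),\tag{2.1}$$

then $\mathbb P(h(y^*,\xi)>\theta^*)\le\epsilon$ with probability at least $1-\beta$.

Let $\mathcal{RB}$ denote the restriction of $\mathcal R$ to linear combinations of given basis functions, with $m$ coefficients in total. Let $\mathcal{SB}_N$ be obtained from $\mathcal{RB}$ by replacing $\Xi$ with the sample. Since $\inf\mathcal{SB}_N\le\inf\mathcal{RB}$, solving $\mathcal{SB}_N$ meets the level $\inf\mathcal{RB}$ under (2.1), provided that it is always solvable. This is the guarantee whose limits we study.

**Remark 1 (Bounded decisions)** The rules that bound the optimal values in our examples are uniformly bounded. The lower bounds therefore persist if a constraint $|x|\le R$ with large $R$ is added, so that assumptions (A1)–(A3) of Vayanos et al. [2012] hold as well.

## 3 Background results

### 3.1 Domination by sampled seminorms

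Our upper and lower bounds are governed by the same quantity.

**Definition 2** *For $M\ge2$, let $\Gamma(n,M)\in[1,\infty]$ be the largest $\gamma$ for which there are vectors $a_u,b_u\in\mathbb R^n$, $u\in[M]$, with*

$$a_u^\top b_u=1,\qquad |a_u^\top b_v|\le1/\gamma\quad(u\ne v).\tag{3.1}$$

The largest value exists because the matrices of rank at most $n$ with unit diagonal and entries in $[-1,1]$ form a compact set. It is finite exactly when $M>n$. The next estimates are known, see Alon [2009], and Appendix A recalls their proof.

**Lemma 1** *We have $\Gamma(n,M)\ge\sqrt{n/(4\ln M)}$. If $11n\le M\le2^n$, then $\Gamma(n,M)\le C\sqrt{n\ln n/\ln M}$.*

Set $L:=\lceil\log_2(T/\beta)\rceil$ and $N_0(M):=TL\lceil2TM/\epsilon\rceil$. The next lemma is a sampling counterpart of the polytope approximations of Barvinok [2014]. Rank bounds are used to derive such approximations in arXiv:2612.14876.

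**Lemma 2 (Domination)** *Let $p(y,\xi)$ be continuous and a seminorm in $y\in\mathbb R^n$. Let $M>n$ and $\gamma=\Gamma(n,M)$. With probability at least $1-\beta/T$, a sample of size $N_0(M)/T$ satisfies*

$$\mathbb P\Big(\exists y:\ p(y,\xi)>\gamma\max_lp(y,\xi^{(l)})\Big)\le\epsilon/T.\tag{3.2}$$

**Proof** In a finite list of seminorms, call $p_l$ *exposed* if $p_l(b_l)>\gamma\max_{j\ne l}p_j(b_l)$ for some $b_l$. Scale $b_l$ so that $p_l(b_l)=1$. By the Hahn–Banach theorem there is $a_l$ with $a_l^\top b_l=1$ and $|a_l^\top y|\le p_l(y)$ for all $y$. Distinct exposed indices then satisfy $|a_j^\top b_l|\le p_j(b_l)<1/\gamma$. By the maximality of $\gamma$, fewer than $M$ indices are exposed.

Take a batch of $m=\lceil2TM/\epsilon\rceil$ samples and append a fresh one. By exchangeability, the fresh seminorm is exposed with probability at most $M/(m+1)\le\epsilon/(2T)$. By Markov's inequality, the batch satisfies (3.2) with probability at least $1/2$. The sample consists of $L$ independent batches, and adding samples preserves (3.2). The failure probability is thus at most $2^{-L}\le\beta/T$. □

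### 3.2 Hidden regimes

The lower bounds use distributions with many regimes, each of which follows its own randomly chosen path. The following lemma adapts the argument of Ehrenfeucht et al. [1989].

**Lemma 3** *Let $M\ge64\epsilon N$ be a positive integer, let $\zeta(0)$ be a fixed path, and let $\zeta(1),\dots,\zeta(M)$ be independent random paths. Suppose that, for every decision rule $x$ and every $u\in[M]$,*

$$\Pr\big(f(x(\zeta(u)),\zeta(u))\le\theta\big)\le1/2.\tag{3.3}$$

*Then for every method there is a realization of the paths with the following property. Every product $\Xi$ of convex bodies containing $\zeta(0),\dots,\zeta(M)$ is the support of a distribution under which the method does not meet the level $\theta$.*

**Proof** Let $\mathbb Q$ put mass $1-4\epsilon$ on $\zeta(0)$ and mass $4\epsilon/M$ on each other path. Generate a sample from $\mathbb Q$ by drawing $N$ indices independently of the paths. A given $u\in[M]$ is drawn with probability at most $4\epsilon N/M\le1/16$. If it is not drawn, the output $\hat x$ is independent of $\zeta(u)$.

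Let $S$ be the fraction of $u\in[M]$ for which $\hat x$ costs at most $\theta$ on $\zeta(u)$. By (3.3), $\mathbb ES\le9/16$, and so $\Pr(S\ge2/3)\le27/32$. Fix a realization of the paths for which $S<2/3$ has conditional probability at least $5/32$. On this event, the cost exceeds $\theta$ with $\mathbb Q$-probability greater than $4\epsilon/3$.

Finally, let $\mathbb P=(1-\nu)\mathbb Q+\nu\mathbb U$, where $\mathbb U$ is uniform on $\Xi$. The support of $\mathbb P$ is $\Xi$. With probability at least $5(1-\nu)^N/32$, the violation probability exceeds $4(1-\nu)\epsilon/3$. For small $\nu>0$, these two numbers exceed $\beta$ and $\epsilon$, respectively. □

The difficulty in applying Lemma 3 comes from rectangularity. The set $\Xi$ contains all paths that switch between regimes, and the robust optimum must remain small on these paths too.

## 4 Complexity analysis

We first show that the dependence of (2.1) on the basis size cannot be avoided, even by methods whose policies lie outside the span of the basis.

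**Theorem 1 (Optimality of the sample size)** *Let $T=2$, and let $x_1\in\mathbb R^n$ be the only decision. Write $\xi_2=(a,a_0,v)\in\mathbb R^k\times\mathbb R\times\mathbb R^n$ and*

$$f(x,\xi)=\max\big\{-1,\ 2a^\top\xi_1-a_0-|\xi_1|^2+v^\top x_1\big\}.$$

*Take any $s$ continuous basis functions that are linearly independent on a convex body $\Xi_1\subset\mathbb R^k$. If a method meets the level $\inf\mathcal{RB}$ under all admissible distributions with first-stage support $\Xi_1$, then $N>ns/(64\epsilon)$.*

For this cost, $\mathcal{SB}_N$ is a solvable linear program, and (2.1) with $m=ns$ is sufficient.

**Proof** By linear independence, there are points $p_1,\dots,p_s\in\Xi_1$ at which the basis interpolates arbitrary data. For each $\sigma\in\{\pm1\}^{s\times n}$, let $x^\sigma$ be the rule in its span whose $j$-th component satisfies $x^\sigma_j(p_i)=\sigma_{ij}$. There are $\delta>0$ and $\theta\in(-1,0)$ such that

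$$-|\xi_1-p_i|^2-\delta\sigma_{ij}x_j^\sigma(\xi_1)<\theta\qquad\text{for all }\sigma,i,j\text{ and }\xi_1\in\Xi_1.\tag{4.1}$$

Indeed, the second term is at most $-\delta/2$ near $p_i$. Elsewhere the first term is bounded away from zero and dominates when $\delta$ is small.

Choose $\sigma$ uniformly at random, and assign to regime $(i,j)$ the path

$$\xi_1=p_i,\qquad\xi_2=(p_i,|p_i|^2,-\delta\sigma_{ij}e_j).$$

A rule has negative cost on this path only if its $j$-th component at $p_i$ has the sign $\sigma_{ij}$. Hence (3.3) holds. Let $\zeta(0)=(p_1,(0,1,0))$, and let $\Xi_2$ be a small neighborhood of the convex hull of the second components of all these paths. Since $f$ is continuous and convex in $\xi_2$, (4.1) gives $\inf\mathcal{RB}\le\theta$. Lemma 3 with $M=ns$ completes the proof. □

The cost differences in this example may be tiny. In the next two sections they are large.

## 5 Optimality analysis for uncertain coefficients

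Let $T\ge2$, and consider the system

$$z_1=\xi_1,\qquad z_{t+1}=\xi_{t+1}\begin{pmatrix}z_t\\x_t\end{pmatrix}\quad(t=1,\dots,T-1),\qquad f(x,\xi)=\|z_T\|.\tag{5.1}$$

Here $z_t,x_t\in\mathbb R^n$, the matrices $\xi_2,\dots,\xi_T\in\mathbb R^{n\times2n}$ are uncertain, and $\|\cdot\|$ is a given norm. As in the random yield model of Vayanos et al. [2012, §6.2], each decision is multiplied by data that are revealed after it is taken.

### 5.1 The minimax ratio

In our construction, regime $u$ measures the residual $a_u^\top(z-g_ux)$, where $g_u$ is a yield. A planner who knows all the yields can make all the residuals small at once. A planner who meets a new regime cannot reliably reduce even one of them by a large factor.

**Lemma 4** *Let $M\ge64\epsilon N$ and $\tau>0$, and let $a_u^\top b_u=\|b_u\|=1$ for $u\in[M]$. Suppose that*

$$\min_{x\in\mathbb R^n}\ \max_{u\in[M]}|a_u^\top(z-g_ux)|\le\tau\|z\|\qquad\forall z\in\mathbb R^n,\ g\in[\tfrac12,1]^M.\tag{5.2}$$

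*Then no method attains a ratio below $(64\tau)^{-(T-1)}$ for (5.1), even if $\Xi_1$ is known to be the unit ball of $\|\cdot\|$.*

**Proof** Draw independent yields $g_{ut}$ uniformly from $[1/2,1]$. Set $\zeta(0)=0$ and

$$\zeta_1(u)=b_u,\qquad\zeta_t(u)=b_ua_u^\top\,[\,I,\ -g_{ut}I\,]\quad(t\ge2).$$

Fix a decision rule. Along $\zeta(u)$ we have $z_t=r_tb_u$, where $r_1=1$ and $r_{t+1}=r_t-g_{u,t+1}a_u^\top x_t$.

Condition on the history up to stage $t$, and suppose that $r_t\ne0$. Then $R:=|r_{t+1}/r_t|=|1-gy|$, where $y$ is fixed and $g$ is uniform on $[1/2,1]$. For $0<w<1$, the yields with $R\le w$ form a possibly empty interval. If its right endpoint is $h\le1$, its left endpoint is at least $h(1-w)/(1+w)$, so its length is at most $2w$. Thus $\Pr(R\le w)\le4w$. It follows that $R>0$ almost surely and

$$\mathbb E R^{-1/2}\le\int_0^{1/4}4w^{-1/2}\,dw=4.$$

Iterating gives $\mathbb E|r_T|^{-1/2}\le4^{T-1}$. For $\theta:=64^{-(T-1)}$, Markov's inequality yields $\Pr(|r_T|\le\theta)\le2^{-(T-1)}$, which implies (3.3).

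Now fix the realization provided by Lemma 3. Let $\Xi_1$ be the unit ball. For $t\ge2$, let $\Xi_t$ be the $\kappa$-neighborhood of $\operatorname{conv}\{\pm\zeta_t(u):u\in[M]\}$. At stage $t$, play the least-norm minimizer in (5.2) for $z=z_t$ and $g=(g_{u,t+1})_u$. This minimizer lies in the span of the $a_u$ and satisfies $|a_u^\top x_t|\le2|a_u^\top z_t|+2\tau\|z_t\|$, so it is $O(\|z_t\|)$. By (5.2) and the triangle inequality,

$$\|z_{t+1}\|\le(\tau+O(\kappa))\|z_t\|\qquad\forall\xi_{t+1}\in\Xi_{t+1}.$$

Hence $\inf\mathcal R\le(\tau+O(\kappa))^{T-1}$. If $\rho<(64\tau)^{-(T-1)}$, then $\rho\inf\mathcal R\le\theta$ for small $\kappa$, and the method does not attain $\rho$. □

**Lemma 5** *For the maximum norm and every $M\ge2$, there are $b_u\in\{\pm1\}^n$ and $a_u=b_u/n$ that satisfy (5.2) with $\tau=C\sqrt{\ln M/n}$.*

The proof is given in Appendix B.

**Theorem 2 (Minimax ratio under uncertain coefficients)** *Consider problem (5.1).*

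*(a) Let $M>n$ and $N\le M/(64\epsilon)$. For some norm, no method attains a ratio below $(\Gamma(n,M)/64)^{T-1}$. For the maximum norm, no method attains a ratio below $(c\sqrt{n/\ln M})^{T-1}$, even if $\Xi_1=[-1,1]^n$ is known.*

*(b) Let $M>2n$ and $N\ge N_0(M)$. For every norm, some method attains the ratio $\Gamma(2n,M)^{T-1}$.*

**Proof** (a) The second claim follows from Lemmas 4 and 5. For the first, take vectors satisfying (3.1) with $\gamma=\Gamma(n,M)$. Let $\Pi$ be the orthogonal projection onto the span of the $b_u$, and replace $a_u$ by $\Pi a_u$. Define

$$\|z\|:=\min\Big\{\|\mu\|_1:\sum_v\mu_vb_v=\Pi z\Big\}+|z-\Pi z|.$$

By (3.1), $|a_u^\top z|\le\|z\|$, and so $\|b_u\|=1$. Given $z$ and $g$, take an optimal $\mu$ and set $x=\sum_v\mu_vb_v/g_v$. Since $|1-g_u/g_v|\le1$,

$$|a_u^\top(z-g_ux)|=\Big|\sum_{v\ne u}\mu_v(1-g_u/g_v)\,a_u^\top b_v\Big|\le\|z\|/\gamma.$$

Lemma 4 therefore applies with $\tau=1/\gamma$.

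(b) Put $\gamma=\Gamma(2n,M)$, and form disjoint groups $G_1,\dots,G_{T-1}$ of $N_0(M)/T$ samples each. Starting from $V_T=\|\cdot\|$, define the seminorms

$$Q_t(y):=\max_{l\in G_t}V_{t+1}\big(\xi^{(l)}_{t+1}y\big),\qquad V_t(z):=\min_xQ_t(z,x).$$

The minimum exists because a seminorm attains its infimum on an affine subspace. At stage $t$, the method plays a minimizer for $z=z_t$.

The function $V_{t+1}$ is independent of the samples in $G_t$. We may thus apply Lemma 2, conditionally on $V_{t+1}$, to $p(y,\xi)=V_{t+1}(\xi_{t+1}y)$. With confidence $1-\beta$, a fresh path then satisfies

$$V_{t+1}(z_{t+1})\le\gamma Q_t(z_t,x_t)=\gamma V_t(z_t)\qquad\text{for all }t$$

with probability at least $1-\epsilon$. On such a path, $\|z_T\|\le\gamma^{T-1}V_1(\xi_1)$.

It remains to show that $V_1\le\inf\mathcal R$ on $\Xi_1$. Given any rule and any $\xi_1\in\Xi_1$, successively choose $\xi_{t+1}$ as a sampled matrix that attains the maximum in $Q_t(z_t,x_t)$. Then $V_t(z_t)$ is non-decreasing in $t$, so $\|z_T\|\ge V_1(\xi_1)$. By rectangularity, this path lies in $\Xi$. □

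**Corollary 1** *If $(22n+3T^2L)^2\le\epsilon N\le2^n$, the infimum $\rho^*$ of the attainable ratios for (5.1) with the maximum norm satisfies*

$$\Big(\frac{c\,n}{\ln(\epsilon N)}\Big)^{(T-1)/2}\le\rho^*\le\Big(\frac{C\,n\ln n}{\ln(\epsilon N)}\Big)^{(T-1)/2}.$$

**Proof** Use $M=\lceil64\epsilon N\rceil$ in part (a). Use $M=\lfloor\sqrt{\epsilon N}\rfloor$ and Lemma 1 in part (b), noting that $N_0(M)\le3T^2LM/\epsilon\le N$. □

The factor $\ln n$ comes from the gap between the two estimates of $\Gamma$ in Lemma 1, which we do not close. We also make no claim about the running time of the method in part (b).

### 5.2 Optimality of the constraint sampling approximation

For $T=2$ and a cube of initial states, the logarithmic gap disappears and $\mathcal{SB}_N$ itself is optimal. We need a special case of results of Giannopoulos and Hartzoulaki [2002] and Litvak et al. [2005], which is proved in Appendix C.

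**Lemma 6** *Let $(4n)^3\le s\le e^n$ and $\alpha=\sqrt{\ln s/(64n)}$. There are $\eta_1,\dots,\eta_s\in\{\pm1\}^n$ whose convex hull contains $[-\alpha,\alpha]^n$.*

**Theorem 3 (Minimax optimality of constraint sampling)** *Consider (5.1) with $T=2$, the maximum norm and the known set $\Xi_1=[-1,1]^n$. Suppose that $2^{10}n^4+8\ln(1/\beta)\le\epsilon N\le e^n$. There is a piecewise linear basis, depending only on $n$ and $\epsilon N$, with which $\mathcal{SB}_N$ attains the ratio $12\sqrt{n/\ln(\epsilon N)}$. No method attains a ratio below $c\sqrt{n/\ln(\epsilon N)}$.*

**Proof** The lower bound is Theorem 2(a) with $M=\lceil64\epsilon N\rceil$.

For the upper bound, let $s=\lfloor\epsilon N/(4n)\rfloor$. The hypothesis implies that Lemma 6 applies, that $s\ge\sqrt{\epsilon N}$, and that (2.1) holds with $m=ns$. As in the multipolar rules of Ben-Ameur et al. [2018], use the basis functions $\lambda_j(\alpha\xi_1)$, where the $\lambda_j$ are barycentric coordinates for the points $\eta_j$. Given any rule $x$, define

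$$x'(\xi_1):=\alpha^{-1}\sum_j\lambda_j(\alpha\xi_1)\,x(\eta_j).$$

Then $\alpha(\xi_1,x'(\xi_1))$ is a convex combination of the pairs $(\eta_j,x(\eta_j))$. For fixed $\xi_2$, the cost is a seminorm in this pair. Hence $\inf\mathcal{RB}\le\alpha^{-1}\inf\mathcal R$, and $\alpha^{-1}\le12\sqrt{n/\ln(\epsilon N)}$. Finally, $\mathcal{SB}_N$ is solvable because it minimizes a norm of an affine function of the coefficients. □

**Remark 2 (Polynomial decision rules)** Polynomials of degree $1\le d\le n$ are almost as good. Let $\alpha^2=d/(2en)$, let $\eta$ be uniform on $\{\pm1\}^n$, and for $z\in[-1,1]^n$ consider the truncated Riesz product

$$K(z,\eta):=\sum_{S\subseteq[n],\,|S|\le d}\ \prod_{i\in S}\alpha z_i\eta_i.$$

The full product $\prod_i(1+\alpha z_i\eta_i)$ is nonnegative with mean one. The omitted terms have second moment at most $\sum_{j>d}\binom nj\alpha^{2j}\le\sum_{j>d}2^{-j}\le1$. Thus $\mathbb E|K|\le2$, while $\mathbb E[K\eta]=\alpha z$. The polynomial rule $\alpha^{-1}\mathbb E[K(\xi_1,\eta)x(\eta)]$ shows that $\inf\mathcal{RB}\le\sqrt{8en/d}\,\inf\mathcal R$. For fixed $\beta$, the smallest sample size in (2.1) has $\ln(\epsilon N)=O(d\ln(en/d))$. By Theorem 2(a), no method with this sample size improves the ratio by more than a factor $O(\sqrt{\ln(en/d)})$.

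**Remark 3 (Role of dependence)** Suppose instead that $\xi_1$ and $\xi_2$ are independent. After observing $\xi_1$, one can minimize the largest cost over the sampled values of $\xi_2$. Apply the scenario bound for each fixed $\xi_1$ with parameters $(\epsilon/2,\epsilon\beta/2)$, and then apply Markov's inequality. This method meets the level $\inf\mathcal R$ with $O((n+\ln\frac1{\epsilon\beta})/\epsilon)$ samples. Under dependence, Theorem 2(a) shows that every constant ratio requires $e^{\Omega(n)}$ samples.

## 6 Optimality analysis for uncertain right-hand sides

We call $\mathcal R$ *additive* if $f$ is a nonnegative maximum of finitely many linear functions of $(x,\xi)$. In epigraph form, this is a homogeneous linear program with uncertain right-hand sides. In this section, $n$ is the total number of decisions and $\xi_t\in\mathbb R^k$.

### 6.1 Attainable ratios

We first recall the standard reduction to a tree of vertices.

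**Lemma 7** *Let $f$ be additive and let $W_1,\dots,W_T$ be finite sets. If a rule costs at most $\theta$ on $\prod_tW_t$, then some rule costs at most $\theta$ on $\prod_t\operatorname{conv}W_t$ and at most $\theta+O(\kappa)$ on the product of the $\kappa$-neighborhoods of these hulls.*

**Proof** Using barycentric coordinates at each stage, set

$$x'(\xi):=\sum_{v\in\prod_tW_t}x(v)\prod_t\lambda_{v_t}(\xi_t).$$

The weights of the stages after $t$ sum to one, so $x'_t$ depends only on $\xi^t$. The pair $(x'(\xi),\xi)$ is a convex combination of the pairs $(x(v),v)$, which proves the first claim. For the second, project each $\xi_t$ onto $\operatorname{conv}W_t$ and use the Lipschitz continuity of $f$. □

**Theorem 4 (Upper bounds)** *Consider any additive problem.*

*(a) If $N\ge\frac{2T}\epsilon(\ln\frac T\beta+n+1)$, some method attains the ratio $T$.*

*(b) If $M>k$ and $N\ge N_0(M)$, some method attains the ratio $\Gamma(k,M)$.*

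**Proof** (a) We superimpose the solutions of $T$ two-stage problems. For $y=(x_0,\dots,x_{t-1})$, let

$$h_t(y,\xi_t):=\min_{x_t,\dots,x_T}f\big((y,x_t,\dots,x_T),(0,\dots,0,\xi_t,0,\dots,0)\big).$$

This function is nonnegative, convex and piecewise linear. Let $y_t^*$ minimize $\max_lh_t(y,\xi_t^{(l)})$. The paths $(0,\dots,0,\xi_t^{(l)},0,\dots,0)$ lie in $\Xi$, and any rule takes the same decisions on all of them before stage $t$. The minimum is therefore at most $\inf\mathcal R$.

Apply the scenario bound with parameters $(\epsilon/T,\beta/T)$. With confidence $1-\beta$, a fresh path satisfies $h_t(y_t^*,\xi_t)\le\inf\mathcal R$ for all $t$ with probability at least $1-\epsilon$. Let $x^{[t]}$ play $y_t^*$ before stage $t$ and the minimizer defining $h_t(y_t^*,\xi_t)$ from stage $t$ on. The sum $\sum_tx^{[t]}$ is a decision rule. Since $f$ is subadditive, its cost is at most $\sum_th_t(y_t^*,\xi_t)$.

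(b) Let $\gamma=\Gamma(k,M)$ and $W_t=\{\pm\xi_t^{(l)}:l\in[N]\}\subseteq\Xi_t$. Apply Lemma 2 to $p(y,\xi)=|\xi_t^\top y|$ for each $t$. By separation, with confidence $1-\beta$ a fresh path lies in $\gamma\prod_t\operatorname{conv}W_t$ with probability at least $1-\epsilon$. The robust problem on the finite tree $\prod_tW_t$ is a solvable linear program of value at most $\inf\mathcal R$. Extend its solution to a rule $x'$ by Lemma 7, and play $\gamma x'(\xi/\gamma)$. The claim follows by homogeneity. □

### 6.2 An example from production planning

There are $r$ sites with $q$ plants each, and every plant makes $m$ products. At stage $s$, the planner orders the quantity $x_{st}^{ipj}$ of product $j$ from plant $p$ at site $i$, for delivery at stage $t\ge s$. The orders that a plant receives in one stage form a batch, in which delivery dates are processed in parallel and products in sequence. Each site is charged for the total processing time of its busiest plant. The average charge is

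$$F(x):=\frac1r\sum_{i=1}^r\ \max_{p\in[q]}\ \sum_{s=1}^T\ \max_{t\ge s}\ \sum_{j=1}^m|x_{st}^{ipj}|.$$

The demand at stage $t$ is $D^{ipj}(\xi_t)$, where $D^{ipj}$ is a piecewise linear seminorm. Shortages are penalized at rate $\gamma\ge1$, which gives the additive cost

$$f(x,\xi):=\max\Big\{F(x),\ \gamma\max_{t,i,p,j}\Big(D^{ipj}(\xi_t)-\sum_{s\le t}x_{st}^{ipj}\Big)\Big\}.\tag{6.1}$$

A planner who knows the future of a regime needs one batch for it, whereas one who does not needs about $T$. This is the mechanism of the hypercube example for convex body chasing (Friedman and Linial [1993]). To keep the cost low on paths that switch between regimes, we assign plants to regimes through an error-correcting code.

**Theorem 5 (Lower bounds)** *Let $T\ge2$, $M\ge2$ and $N\le M/(64\epsilon)$.*

*(a) For every $\delta\in(0,1/3)$, there is an additive problem on which no method attains a ratio below $(1-3\delta)T$. Its cost has a linear programming representation with $O(T^7\delta^{-3}\ln M)$ variables, constraints and uncertain parameters.*

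*(b) For every $k$, there is an additive problem with $\xi_t\in\mathbb R^k$ and $O(T^7\ln M)$ decisions on which no method attains a ratio below $\frac14\min\{T,\Gamma(k,6TM)\}$. The number of constraints may grow polynomially with $M$.*

**Proof** We first construct the regimes, then verify (3.3), and finally bound the robust optimum. For $\delta\in(0,1/3]$, set

$$m=\lceil2T/\delta\rceil,\qquad q=\lceil T^2/\delta\rceil,\qquad r=\lceil6q\ln M\rceil.$$

There are at most $T^2rqm=O(T^7\delta^{-3}\ln M)$ decisions. By Chernoff's bound, two random words in $[q]^r$ agree in more than $2r/q$ positions with probability at most $e^{-r/(3q)}\le M^{-2}$. Hence there are words $w_1,\dots,w_M\in[q]^r$ any two of which agree in at most $2r/q$ positions.

We need vectors $b_{uj}$, for $u\in[M]$ and $j\in[m]$, such that

$$D^{ipj'}(b_{uj})=1\ \text{ if }(p,j')=(w_{ui},j),\qquad D^{ipj'}(b_{uj})\le1/\gamma\ \text{ otherwise}.\tag{6.2}$$

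For (a), take $k=rqm$, $\gamma=T/\delta$ and $D^{ipj}(\xi_t)=|\xi_t^{ipj}|$. Let $b_{uj}$ be the indicator vector of $\{(i,w_{ui},j):i\in[r]\}$. Introducing one variable for each absolute value and each maximum in (6.1) gives a linear program of the stated size.

For (b), take $\delta=1/3$, so that $m=6T$, and $\gamma=\min\{T,\Gamma(k,6TM)\}$. Choose vectors $a_{uj},b_{uj}\in\mathbb R^k$ as in (3.1), and set

$$D^{ipj}(\xi_t):=\max\{|a_{uj}^\top\xi_t|:u\in[M],\ w_{ui}=p\},$$

where an empty maximum is zero. Condition (6.2) holds in both cases.

Draw independent uniform labels $\omega_{ut}\in[m]$. Put $\zeta(0)=0$, $\zeta_t(u)=b_{u,\omega_{ut}}$ and

$$\theta:=\frac{(1-\delta)T}{1+T/\gamma}.$$

To verify (3.3), fix a rule and a regime $u$. Along $\zeta(u)$, define

$$y_{st}^j:=\frac1r\sum_i|x_{st}^{i,w_{ui},j}|,\qquad B_s:=\max_{t\ge s}\sum_jy_{st}^j,\qquad Y_t:=\mathbb 1\Big(\sum_{s<t}B_s\le\theta\Big)\sum_{s<t}y_{st}^{\omega_{ut}}.$$

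A maximum of averages is at most the average of the maxima, so $\sum_sB_s\le F(x)$. The decisions before stage $t$ are independent of $\omega_{ut}$, so $\mathbb EY_t\le\theta/m$.

Suppose that the cost is at most $\theta$. Then all the indicators equal one. Averaging the shortage bounds for the products $(i,w_{ui},\omega_{ut})$ over $i$ gives $1-\theta/\gamma\le Y_t+B_t$. Summing over $t$, we obtain

$$\sum_tY_t\ge T-\theta T/\gamma-\theta=\delta T.$$

By Markov's inequality, this event has probability at most $\theta/(m\delta)\le1/2$. Thus (3.3) holds.

Now fix the realization provided by Lemma 3. Let $W_t=\{\pm\zeta_t(u):u\in[M]\}$, and assign to each element of $W_t$ a regime that generates it. A path in $\prod_tW_t$ then determines regimes $u_1,\dots,u_T$. Consider the following rule. If $u_s$ has occurred before stage $s$, order nothing. Otherwise, order one unit of product $\omega_{u_st}$ from plant $w_{u_si}$, for every site $i$ and every delivery date $t\ge s$.

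By (6.2), no shortage exceeds $1/\gamma$. The processing time of plant $p$ at site $i$ is the number of distinct regimes $u$ on the path with $w_{ui}=p$. This number is at most one plus the number of pairs of distinct regimes on the path whose words agree at position $i$. Averaging over $i$ yields

$$F(x)\le1+\binom T2\frac2q\le1+\delta.$$

Let $\Xi_t$ be the $\kappa$-neighborhood of $\operatorname{conv}W_t$. Lemma 7 gives $\inf\mathcal R\le1+\delta+O(\kappa)$. Since $\kappa>0$ is arbitrary, Lemma 3 rules out every ratio below

$$\frac{1-\delta}{1+\delta}\cdot\frac T{1+T/\gamma}.$$

In case (a), this equals $(1-\delta)(1+\delta)^{-2}T\ge(1-3\delta)T$. In case (b), it is at least $\gamma/4$. □

**Remark 4 (Value of additional data)** Fix $T$ and $\delta$. On the problem in Theorem 5(a), a sample size linear in the problem size gives the ratio $T$, while exponentially many samples are needed to go below $(1-3\delta)T$. In particular, the ratio one that is attainable for two-stage problems rises to two when a single stage is added.

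## Appendix

### A Proof of Lemma 1

Let the $b_u$ be independent uniform sign vectors, and let $a_u=b_u/n$. By Hoeffding's inequality, (3.1) fails with probability at most $M(M-1)e^{-n/(2\gamma^2)}$. This is less than one for $\gamma^2=n/(4\ln M)$.

For the upper bound, let $d$ be the largest integer with $2(2en)^d<M$. Then $1\le d\le n$ and $d\ge c\ln M/\ln n$. Suppose that (3.1) holds with $\gamma^2\ge4en/d$. The matrix $H=((a_u^\top b_v)^d)_{u,v}$ has rank at most

$$D:=\binom{n+d-1}d\le(2en/d)^d,$$

and $\gamma^{2d}\ge2D$. Therefore

$$M^2=(\operatorname{tr}H)^2\le D\sum_{u,v}H_{uv}^2\le D\,(M+M^2\gamma^{-2d})\le DM+M^2/2.$$

This gives $M\le2D$, contrary to the choice of $d$. Hence $\Gamma(n,M)^2\le4en/d$. □

### B Proof of Lemma 5

We use the restricted isometry property of random sign matrices (Baraniuk et al. [2008]). There is an absolute constant $c_0>0$ such that, for $r=\max\{1,\lfloor c_0n/\ln M\rfloor\}$, some matrix $\Phi=[b_1,\dots,b_M]/\sqrt n$ with $b_u\in\{\pm1\}^n$ satisfies

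$$|\mu|/2\le|\Phi\mu|\le2|\mu|$$

for all $\mu$ with at most $r$ non-zero entries.

Following Candès et al. [2006], split an arbitrary $\mu\in\mathbb R^M$ into blocks $\mu^0,\mu^1,\dots$ of $r$ entries each, in order of decreasing magnitude. Then $\sum_{j\ge1}|\mu^j|\le\|\mu\|_1/\sqrt r$. This implies

$$|\Phi\mu|\le2|\mu|+2\|\mu\|_1/\sqrt r.\tag{B.1}$$

If $\Phi\mu=0$, it also implies $|\mu^0|\le2|\Phi\mu^0|\le4\|\mu\|_1/\sqrt r$, and hence

$$|\mu|\le5\|\mu\|_1/\sqrt r.\tag{B.2}$$

By linear programming duality, the left-hand side of (5.2) equals

$$\max\Big\{z^\top\Phi\lambda/\sqrt n:\ \|\lambda\|_1\le1,\ \sum_u\lambda_ug_ub_u=0\Big\}.$$

For a feasible $\lambda$, apply (B.2) to $\mu_u=\lambda_ug_u$. This gives $|\lambda|\le2|\mu|\le10/\sqrt r$, and (B.1) then gives $|\Phi\lambda|\le22/\sqrt r$. Since $|z|\le\sqrt n\|z\|_\infty$, (5.2) holds with $\tau=22/\sqrt r\le C\sqrt{\ln M/n}$. □

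### C Proof of Lemma 6

Note that $\alpha\le1/8$. Fix $w$ with $\|w\|_1=1$. Let $\mathbb Q$ be the product distribution on $\{\pm1\}^n$ with means $4\alpha\operatorname{sign}(w_i)$. Under $\mathbb Q$, the variable $w^\top\eta$ has mean $4\alpha$ and is at most one, so $\mathbb Q(w^\top\eta\ge2\alpha)\ge2\alpha$.

The density of $\mathbb Q$ with respect to the uniform distribution has second moment at most $(1+16\alpha^2)^n\le s^{1/4}$. By the Cauchy–Schwarz inequality, a uniform sign vector satisfies $w^\top\eta\ge2\alpha$ with probability at least $4\alpha^2s^{-1/4}$.

Take an $\alpha$-net of the $\ell_1$ unit sphere, in the $\ell_1$ metric, with at most $(3/\alpha)^n\le s^n$ points. Draw $\eta_1,\dots,\eta_s$ independently and uniformly. The probability that $\max_jw^\top\eta_j<2\alpha$ at some point of the net is at most

$$\exp\big(n\ln s-4\alpha^2s^{3/4}\big)<1,$$

because $s^{3/4}>16n^2$. For some choice of the $\eta_j$, we therefore have $\max_jw^\top\eta_j\ge\alpha\|w\|_1$ for all $w$. The claim follows by comparing support functions. □

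## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28:253–263, 2008.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014(16):4341–4356, 2014.

W. Ben-Ameur, A. Ouorou, G. Wang, and M. Żotkiewicz. Multipolar robust optimization. *EURO Journal on Computational Optimization*, 6:395–434, 2018.

D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134:491–531, 2012.

D. Bertsimas, S. Shtern, and B. Sturt. A data-driven approach to multistage stochastic linear optimization. *Management Science*, 69(1):51–74, 2023.

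G.C. Calafiore. On the expected probability of constraint violation in sampled convex programs. *Journal of Optimization Theory and Applications*, 143(2):405–412, 2009.

G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

G.C. Calafiore and M.C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102(1):25–46, 2005.

M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

E.J. Candès, J.K. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8):1207–1223, 2006.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

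S. Formentin, F. Dabbene, R. Tempo, L. Zaccarian, and S.M. Savaresi. Robust linear static anti-windup with probabilistic certificates. *IEEE Transactions on Automatic Control*, 62(4):1575–1589, 2017.

J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9:293–321, 1993.

A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete & Computational Geometry*, 28:255–273, 2002.

L.J. Hong, Z. Huang, and H. Lam. Learning-based robust optimization: procedures and statistical guarantees. *Management Science*, 67(6):3447–3467, 2021.

A.E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195(2):491–523, 2005.

F. Maggioni, M. Bertocchi, F. Dabbene, and R. Tempo. Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980, 2016.

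F. Maggioni, F. Dabbene, and G.Ch. Pflug. Sampling methods for multi-stage robust optimization problems. *Annals of Operations Research*, doi:10.1007/s10479-025-06545-4, 2025.

K. Margellos, P. Goulart, and J. Lygeros. On the road between robust optimization and the scenario approach for chance constrained optimization problems. *IEEE Transactions on Automatic Control*, 59(8):2258–2263, 2014.

*Perturbed triangular matrices have high rank: proof and applications.* Preprint, arXiv:2612.14876, 2026.

A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34(1):1–8, 2006.

A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G.J. Pappas. Learning to control linear systems can be hard. In *Conference on Learning Theory*, 2022.

P. Vayanos, D. Kuhn, and B. Rustem. A constraint sampling approach for multi-stage robust optimization. *Automatica*, 48(3):459–471, 2012. Numbering refers to the preprint of November 25, 2010.
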